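# Wavelet-thresholding for bispectrum estimation: a proof by a single moment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Touati and Pesquet obtained the rate $(\log T/T)^{m/(m+1)}$ over Sobolev balls for wavelet-thresholding estimators of the bispectrum of a stationary signal, under a cumulant mixing condition. Their argument transfers the problem to Gaussian regression, and takes the variances of the empirical coefficients to be of order $1/T$.

We give a short direct proof in that setting, for the same thresholds and with the usual conventions on tapers and wavelets. A single moment of logarithmic order replaces the Gaussian transfer. In place of the variance condition, it is enough that all but $O(T^{1/6})$ thresholds be at least $T^{-7/12}$. An example shows that some such condition is necessary, although the original statement lists none.

## 1 Introduction

The bispectrum carries information on phase and non-linearity that second-order statistics miss [2]. It often combines sharp peaks with flat regions, which makes wavelet thresholding a natural way to estimate it. Thresholding was analysed for spectral densities by Neumann [3], for evolutionary spectra by Neumann and von Sachs [4], and for bispectra by Touati and Pesquet [1].

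The proof outlined in [1], the only one we know, follows the scheme of [3, 4]. A bound on the cumulants of the empirical coefficients is stated. The large-deviation lemma of Rudzkis, Saulis and Statulevičius [5] turns it into a Gaussian approximation; see [6] for the long proof of that lemma. The risk is then compared with the risk in a Gaussian model, to which the theory of Gaussian thresholding is applied.

We prove the cumulant bound by summing along a spanning tree, and we dispense with the other three stages. The thresholding error is bounded pointwise by a deterministic term plus an even power of the noise. The mean of that power is read off from the cumulants. Apart from elementary facts, the proof quotes only the formula for cumulants of products.

The ingredients have precedents. Tree bounds for cumulants are classical [6, 7]. Cumulant bounds were turned directly into tail bounds by Bentkus and Rudzkis [8], and into moment bounds in, for instance, [9]. Thresholding was analysed without Gaussian approximation in [10, 11], for sufficiently large threshold constants. Our observation is that, with $N$ coefficients, the moment of order $2\lfloor\log N\rfloor$ already handles the threshold $\sigma\sqrt{2\log N}$ of [12] with its exact constant.

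Section 2 fixes the setting. Section 3 states and proves the theorem. Section 4, which the proof does not use, shows that the variance condition implicit in [1] cannot simply be dropped.

## 2 Hypotheses and Notations

Let $(X_t)$ be a real, zero-mean, stationary signal. Put $c_3(u)=\operatorname{cum}(X_0,X_{u_1},X_{u_2})$. The bispectrum and the tapered biperiodogram are

$$g(\omega)=\sum_{u\in\mathbf Z^2}c_3(u)e^{-2\pi i u\cdot\omega},\qquad I_T(\omega)=\frac1H\,d_1(\omega_1)d_2(\omega_2)d_3(-\omega_1-\omega_2),$$

where $d_k(x)=\sum_t h_k(t/T)X_te^{-2\pi itx}$, $h=h_1h_2h_3$ and $H=\sum_t h(t/T)$. The tapers are left unspecified in [1]. As usual, we take them real, of bounded variation, zero outside $[0,1)$, and with $\int h\neq0$. Thus $|H|\asymp T$.

For an integer $m\ge1$ and $1\le p\le\infty$, the Sobolev ball $W_{m,p}(R)$ consists of the functions on the torus $\mathbf R^2/\mathbf Z^2$ such that $\|f\|_p+\|\partial_1^mf\|_p+\|\partial_2^mf\|_p\le R$.

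We use the separable orthonormal basis built from the periodizations $\phi_{j,k},\psi_{j,k}$ of a real scaling function $\tilde\phi$ and wavelet $\tilde\psi$. It contains $4^l$ scaling functions at a fixed level $l$, and $3\cdot4^j$ detail functions at each level $j\ge l$.

**Assumption 1.** *There are $C_0>0$ and $\gamma\ge0$ such that, for all $s\ge2$,*

$$\sup_{t_s}\sum_{t_1,\dots,t_{s-1}}|\operatorname{cum}(X_{t_1},\dots,X_{t_s})|\le C_0^s(s!)^{1+\gamma}.$$

**Assumption 2.** *The functions $\tilde\phi,\tilde\psi$ are $C^m$, and they and their first derivatives are integrable. The wavelet has $m$ vanishing moments in the usual sense: $\int|x|^m|\tilde\psi|<\infty$ and $\int x^n\tilde\psi=0$ for $0\le n<m$.*

Set

$$v=\frac m{m+1},\qquad r=m+1-\frac2{\min(p,2)},$$

and fix any $\delta>0$ with $(1-\delta)r\ge v$. In [1] the last term of $r$ is misprinted with a plus sign: $r$ is the exponent of the projection error, computed in Step 4 below.

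Let $J$ be the largest integer with $2^J\le T^{(1-\delta)/2}$. Let $N\asymp T^{1-\delta}$ be the number of detail functions at the levels $l\le j\le J$. We read the cardinality in the threshold of [1] as this number of coefficients, as in [12].

Real and imaginary parts are thresholded separately. An index $\nu$ therefore denotes a basis function $\varphi$ together with one of the two parts. We write $\theta_\nu$ and $Y_\nu$ for that part of $\int g\varphi$ and of $\int I_T\varphi$, and put

$$\mu_\nu=EY_\nu,\qquad \sigma_\nu^2=\operatorname{Var}Y_\nu .$$

Let $\mathcal J$ be the set of the $2N$ detail indices of level at most $J$. The estimator $\hat g_T$ has the coefficients $\hat\theta_\nu=Y_\nu$ for the scaling functions, $\hat\theta_\nu=\eta_{\lambda_\nu}(Y_\nu)$ for $\nu\in\mathcal J$, and zero otherwise. Here $\eta_\lambda$ is soft or hard thresholding and the $\lambda_\nu$ are deterministic. We use only

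$$|\eta_\lambda(y)-y|\le\lambda,\qquad \eta_\lambda(y)=0\ \text{ if }|y|<\lambda. \tag{1}$$

For $\varphi=\varphi_1\otimes\varphi_2$, whose factors have the Fourier coefficients $\hat\varphi_1,\hat\varphi_2$, the empirical coefficient is the cubic form

$$\int I_T\varphi=\frac1H\sum_{t\in\mathbf Z^3}\hat\varphi_1(t_1-t_3)\,\hat\varphi_2(t_2-t_3)\prod_{k=1}^3h_k(t_k/T)X_{t_k}. \tag{2}$$

Throughout, $T$ is large. The positive constants $C,c$ may change from line to line. They, and the meaning of "large", depend only on the tapers, the wavelets and the fixed parameters. All bounds are thus uniform over the signals which satisfy Assumption 1 and have $g\in W_{m,p}(R)$.

## 3 The rate of the estimator

**Theorem 1.** *Under Assumptions 1–2, let the thresholds satisfy*

$$\sigma_\nu\sqrt{2\log N}\le\lambda_\nu\le\Lambda:=K\sqrt{\log T/T},\qquad\nu\in\mathcal J, \tag{3}$$

*for a constant $K$. Let $D_T$ be the number of thresholds smaller than $T^{-7/12}$. Then, for $g\in W_{m,p}(R)$,*

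$$E\|\hat g_T-g\|_2^2\le C\Big(\frac{\log T}T\Big)^{v}+8D_TT^{-7/6}. \tag{4}$$

*In particular, if $D_T\le CT^{1/6}$, then*

$$\sup_{g\in W_{m,p}(R)}E\|\hat g_T-g\|_2^2=O\Big(\Big(\frac{\log T}T\Big)^{m/(m+1)}\Big). \tag{5}$$

The proof in [1] takes $\sigma_\nu\asymp T^{-1/2}$ at the thresholded levels with $2^j\ge T^\rho$, where $\rho>0$ is arbitrarily small. In that setting, (3) allows thresholds below $T^{-7/12}$ only at the levels with $2^j<T^{1/12}$. Hence $D_T\le CT^{1/6}$, and (5) is Theorem 1 of [1]. Whatever the variances, (5) also holds once each threshold is replaced by $\max(\lambda_\nu,T^{-7/12})$.

**Proof.**

*Step 1: the cumulants.* Let $w:\mathbf Z\to[0,1]$ be even, with $w(0)=1$ and $S=\sum_u w(u)<\infty$. Consider a real cubic form $Y=\sum_t a(t)X_{t_1}X_{t_2}X_{t_3}$ with

$$|a(t)|\le b\,w(t_1-t_3)\,w(t_2-t_3)\,\mathbf 1_{\{0\le t_3<T\}}.$$

We claim that its cumulants satisfy

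$$|\kappa_n(Y)|\le n^{Cn}\,b^n\,T\,S^{3n/2-1},\qquad n\ge2. \tag{6}$$

By multilinearity and the Leonov–Shiryaev formula [13, Theorem 2.3.2],

$$\kappa_n(Y)=\sum_\pi\ \sum_{(t_{ik})}\ \prod_{i=1}^n a(t_{i1},t_{i2},t_{i3})\prod_{B\in\pi}\operatorname{cum}\big(X_{t_{ik}}:(i,k)\in B\big).$$

Here $\pi$ runs over the partitions of the cells of an $n\times3$ table for which no nonempty proper set of rows is a union of blocks. Since $EX_t=0$, partitions with a singleton contribute nothing. The others have at most $3n/2$ blocks.

Fix $\pi$, take absolute values and insert the bound on $a$. Regard each factor $w(t_{ik}-t_{i3})$ as an edge between the blocks containing $(i,k)$ and $(i,3)$. This graph on the blocks is connected, because each component is a union of rows. Choose a spanning tree, rooted at the block containing $(1,3)$. Bound the factors $w$ outside the tree by $1$, and drop all restrictions on the times except $0\le t_{13}<T$.

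Now remove the non-root leaves one at a time. Exactly one time variable of a leaf $B$ occurs in a remaining factor $w$. Summing over its other variables gives at most $C_0^{|B|}(|B|!)^{1+\gamma}$, by Assumption 1. Summing over that last variable gives $S$. At the root the last variable is $t_{13}$, which gives $T$. So $\pi$ contributes at most

$$b^n\,C_0^{3n}\,((3n)!)^{1+\gamma}\,T\,S^{3n/2-1}.$$

There are at most $(3n)!$ partitions, and (6) follows.

Take $\nu$ at a level $j\le J$ and put $M=2^j$. Since $\tilde\phi,\tilde\psi$ and their derivatives are integrable, $|\hat\varphi_k(u)|\le CM^{-1/2}(1+|u|/M)^{-1}$. By (2), we may apply (6) with

$$b=\frac C{TM},\qquad w(u)=\frac{\mathbf 1_{\{|u|<T\}}}{1+|u|/M},\qquad S\le CM\log T.$$

This gives

$$|\kappa_n(Y_\nu)|\le(n\log T)^{Cn}\,T^{1-n}M^{n/2-1},\qquad n\ge2. \tag{7}$$

*Step 2: one moment.* Let $q=2\lfloor\log N\rfloor$. Take $\nu\in\mathcal J$ with $\lambda_\nu\ge T^{-7/12}$, and put $Z_\nu=(Y_\nu-\mu_\nu)/\lambda_\nu$. By (3), $\kappa_2(Z_\nu)\le1/q$. For $3\le n\le q$, (7) and $M\le T^{(1-\delta)/2}$ give

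$$|\kappa_n(Z_\nu)|\le(\log T)^{Cn}\,T^{-(n-3)/6-\delta(n-2)/4}\le\big((\log T)^CT^{-\delta/12}\big)^n\le q^{-n}.$$

The number $EZ_\nu^q/q!$ is the coefficient of $s^q$ in $\exp\big(\sum_{n=2}^q\kappa_n(Z_\nu)s^n/n!\big)$. Replacing the cumulants by their absolute values can only increase this coefficient. The series then has nonnegative terms, so at $s=q$ each term is at most the sum. With Stirling's formula,

$$EZ_\nu^q\le\frac{q!}{q^q}\exp\Big(\frac q2+\sum_{n\ge3}\frac1{n!}\Big)\le C\sqrt q\,e^{-q/2}\le\frac{C\sqrt q}N. \tag{8}$$

*Step 3: the thresholding error.* For $0<\beta<1$, $\lambda>0$ and all real $\mu,z$,

$$\big(\eta_\lambda(\mu+\lambda z)-\mu\big)^2\le\frac4{(1-\beta)^2}\min(\mu^2,\lambda^2)+4\lambda^2\Big(\frac z\beta\Big)^q. \tag{9}$$

Indeed, by (1) the error is at most $\lambda(1+|z|)$. If $|z|\ge\beta$, this is at most $2\lambda|z|/\beta$, and the second term suffices. If $|z|<\beta$, the error is at most $2\lambda$, and it equals $|\mu|$ when $|\mu|\le(1-\beta)\lambda$. The first term then suffices.

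Choose $\beta=e^{-(1-v)/2}$, so that $\beta^{-q}\le N^{1-v}$. Apply (9) with $z=Z_\nu$ to the indices of Step 2. By (8), the expected sum of the last terms is at most

$$C\Lambda^2\sqrt q\,N^{1-v}\le C(\log T)^{3/2}\,T^{-v-\delta(1-v)}\le CT^{-v}.$$

For each of the other $D_T$ indices of $\mathcal J$, (1) and (3) give

$$E(\hat\theta_\nu-\mu_\nu)^2\le2\lambda_\nu^2+2\sigma_\nu^2\le4T^{-7/6}.$$

By (7), the scaling coefficients have total variance at most $(\log T)^C/T\le T^{-v}$.

To pass from $\mu_\nu$ to $\theta_\nu$, use $(x+y)^2\le2x^2+2y^2$ and $\min(|\mu_\nu|,\Lambda)\le\min(|\theta_\nu|,\Lambda)+|\mu_\nu-\theta_\nu|$. Parseval's identity yields

$$E\|\hat g_T-g\|_2^2\le C\|EI_T-g\|_2^2+C\sum_{\nu\in\mathcal J}\min(\theta_\nu^2,\Lambda^2)+\sum_{\text{levels }j>J}\theta_\nu^2+CT^{-v}+8D_TT^{-7/6}. \tag{10}$$

*Step 4: the three deterministic terms.* The function $EI_T$ is obtained from $g$ by multiplying $c_3(u)$ by

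$$\Delta(u)=\frac1H\sum_t h_1\Big(\frac{t+u_1}T\Big)h_2\Big(\frac{t+u_2}T\Big)h_3\Big(\frac tT\Big).$$

Bounded variation gives $|1-\Delta(u)|\le C\min(1,|u|/T)$. Also $|u|\,|c_3(u)|\le C$, because $\|\partial_k^mg\|_1\le R$. Therefore

$$\|EI_T-g\|_2^2\le\frac CT\sum_u|u|\,c_3(u)^2\le\frac CT\sum_u|c_3(u)|\le\frac CT.$$

The remaining calculation is standard, and we include it for completeness. We may assume $p\le2$, since $W_{m,p}(R)\subset W_{m,2}(R)$ for $p>2$. The detail coefficients satisfy

$$\sum_{\text{level }j}|\theta_\nu|^p\le C2^{-jrp}. \tag{11}$$

To see this, note that the vanishing moments give $\tilde\psi=\Psi^{(m)}$ with $\Psi,\Psi'\in L_1$. Consider the detail functions $\varphi$ of level $j$ with a wavelet in the first variable; the others are treated symmetrically. Let $\Phi$ be $\varphi$ with $\Psi$ in place of that wavelet. Then $\|\Phi\|_1\le C2^{-j}$. Moreover $\sum_\varphi|\Phi|\le C2^j$ pointwise, by the inequality $\sum_k|f(x-k)|\le\|f\|_1+\|f'\|_1$. Integration by parts and Hölder's inequality give

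$$\Big|\int g\varphi\Big|^p\le2^{-jmp}\,\|\Phi\|_1^{p-1}\int|\partial_1^mg|^p\,|\Phi|.$$

Summing over $\varphi$ proves (11).

Since $p\le2$, (11) bounds the projection error:

$$\sum_{\text{levels }j>J}\theta_\nu^2\le C2^{-2Jr}\le CT^{-(1-\delta)r}\le CT^{-v}.$$

Finally, put $M_0=\Lambda^{-1/(m+1)}$. Bound $\min(\theta_\nu^2,\Lambda^2)$ by $\Lambda^2$ when $2^j\le M_0$, and by $\Lambda^{2-p}|\theta_\nu|^p$ otherwise. Then

$$\sum_{\nu\in\mathcal J}\min(\theta_\nu^2,\Lambda^2)\le C\Lambda^2M_0^2+C\Lambda^{2-p}M_0^{-rp}\le C\Lambda^{2v}.$$

Inserting the three bounds in (10) proves (4), and hence (5). ∎

## 4 Further discussion of the variance condition

Assumptions 1–2 do not imply $\sigma_\nu\asymp T^{-1/2}$. We now show that (3) alone does not imply (5), even for infinitely smooth tapers. The theorem of [1] must therefore be read together with a non-degeneracy condition, such as the one its proof uses.

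**Proposition 2.** *Let $m\ge3$, $0<\delta<1/6$ and $0<\epsilon<1/2$. Suppose that the wavelets are compactly supported and satisfy Assumption 2, and that the tapers are Lipschitz on $\mathbf R$. For each large $T$ there are a Gaussian signal, so that $g=0$, and thresholds such that Assumption 1 and (3) hold with constants independent of $T$, while*

$$E\|\hat g_T-g\|_2^2\ge c\,T^{-(1+3\delta)/2-\epsilon}.$$

These values of $\delta$ satisfy $(1-\delta)r\ge v$. Since $(1+3\delta)/2<3/4\le v$, a small $\epsilon$ rules out (5).

**Proof.** The idea is to make many coefficients behave like products of two Gaussian variables.

*The signal.* Put $M=2^J$ and $\tau=\sqrt M/T$. Fix a power of two $L$ larger than twice the diameter of the support of $\tilde\phi$. Fix a nonzero, smooth, even $F\ge0$ supported in $[-1/8,1/8]$, and form the comb

$$f_0(x)=\sum_{n\in\mathbf Z}F\big(T(x-nL/M)\big).$$

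Its Fourier coefficients are $\frac M{LT}\hat F(u/T)$ when $M/L$ divides $u$, and zero otherwise. Their $\ell_1$ norm is thus bounded. Let

$$\Omega_1=[0.10,0.15],\qquad\Omega_2=[0.20,0.25],\qquad\Omega_3=[0.26,0.44].$$

Fix a smooth, even, 1-periodic $\chi$ with values in $[0,1]$, equal to $0$ on $\Omega_1$ and to $1$ on $\Omega_2\cup\Omega_3$. Let $X$ be Gaussian with spectral density $f=\chi+(1-\chi)f_0$. Its covariances are bounded in $\ell_1$, so Assumption 1 holds uniformly.

Give both parts of each coefficient the threshold $\sqrt{2\log N}$ times the larger of their standard deviations. At level $j$ we now have $|\hat\varphi_k(u)|\le C2^{-j/2}(1+|u|/2^j)^{-3}$. Hence (6) with $n=2$ gives $\sigma_\nu^2\le C/T$, and (3) holds.

*The coefficients.* The integer translates of $\tilde\phi$ sum to a nonzero constant, so $\tilde\phi(k_0)\ne0$ for some integer $k_0$. Consider $\varphi=\phi_{J,k_1}\otimes\psi_{J,k_2}$, where $k_1+k_0\in L\mathbf Z$ and the two factors are supported in $\Omega_1$ and $\Omega_2$ modulo $1$. There are at least $cM^2$ such functions. The processes

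$$U_t=\sum_u\hat\varphi_1(u)X_{t+u},\qquad V_t=\sum_u\hat\varphi_2(u)X_{t+u}$$

have the spectral densities $\varphi_1^2f$ and $\varphi_2^2f$. The first density is carried by a single tooth of the comb, of half-width at most $1/(8T)$. Consequently

$$E|V_0|^2=1,\qquad E|U_0|^2\asymp M/T,\qquad |EU_t\overline{U_0}|\ge\tfrac12E|U_0|^2\quad(0\le t<T). \tag{12}$$

Let $G$ be the standard Gaussian white noise which has the same spectral component as $X$ on $\pm\Omega_3$, and whose remaining component is independent of $X$. Then $U,V,G$ are independent. We claim that

$$Q=\frac1H\sum_th(t/T)U_tV_tG_t\quad\text{satisfies}\quad E\Big|\int I_T\varphi-Q\Big|^2\le\frac{CM^2}{T^3}\le C\tau^2T^{-1/2}. \tag{13}$$

First replace $h_k(t_k/T)$ by $h_k(t_3/T)$ in (2). This produces $H^{-1}\sum_t h(t/T)U_tV_tX_t$. The error is a centred cubic form, and (6) applies to both its parts with $b=CT^{-2}$ and $w(u)=(1+|u|/M)^{-2}$. Its mean square is therefore at most $CM^2/T^3$.

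Next replace $X_t$ by $G_t$. The spectrum of the stationary process $U_tV_t(X_t-G_t)$ lies in the sum of the spectra of its factors, hence at distance at least $0.04$ from $\mathbf Z$. There $|\sum_th(t/T)e^{2\pi itx}|\le C$, by summation by parts. The mean square of this second error is at most $CT^{-2}E|U_0V_0(X_0-G_0)|^2\le CM/T^3$. This proves (13).

Since $E|Q|^2\le C\tau^2$, the threshold of this coefficient is at most $\Lambda'=C\tau\sqrt{\log T}$. We may take $\Lambda'\ge\tau$.

*The tails.* Given $U$ and $V$, the variable $Q$ is centred Gaussian, with mean square

$$s(U)^2=H^{-2}\sum_th(t/T)^2|U_tV_t|^2.$$

The process $U$ is circular, because $\Omega_1$ and $-\Omega_1$ are disjoint. Regression on $U_0$ thus gives $U_t=\xi e_t+U_t'$, where $\xi$ is standard complex Gaussian and independent of $U'$. By (12), $|e_t|\ge c\sqrt{M/T}$ for $0\le t<T$. Hence $Es(e)^2\ge c\tau^2$. As $s(e)^2$ is a sum of squares of centred Gaussian variables, the Paley–Zygmund inequality gives $P(s(e)\ge c\tau)\ge1/12$.

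For fixed $V$, $s$ is a seminorm, so $s(U'+\xi e)+s(U'-\xi e)\ge2|\xi|s(e)$. By the symmetry of $\xi$, for every $x\ge1$,

$$P\big(s(U)\ge cx\tau\big)\ge e^{-x^2}/24.$$

On this event, one part of $Q$ has conditional standard deviation at least $cx\tau/\sqrt2$. It exceeds $3\Lambda'$ in modulus with conditional probability at least $cT^{-C/x^2}$. Fix $x$ so that $C/x^2\le\epsilon$.

By (13) and Chebyshev's inequality, one part of $\int I_T\varphi$ then exceeds $2\Lambda'$ in modulus with probability at least $cT^{-\epsilon}-CT^{-1/2}$. By (1), its thresholded value is then at least $\tau$ in modulus, whereas the true coefficient is zero. Summing over the functions $\varphi$,

$$E\|\hat g_T-g\|_2^2\ge cM^2\tau^2T^{-\epsilon}\ge cT^{-(1+3\delta)/2-\epsilon}.\qquad∎$$

## References

[1] S. Touati and J.-C. Pesquet, Wavelet-thresholding for bispectrum estimation. Institut Gaspard Monge, Université de Marne-la-Vallée.

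[2] C. L. Nikias and A. P. Petropulu, Higher-Order Spectra Analysis: A Nonlinear Signal Processing Framework. Prentice Hall, 1993.

[3] M. H. Neumann, Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. J. Time Series Analysis, vol. 17, pp. 601–633, 1996.

[4] M. H. Neumann and R. von Sachs, Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. Ann. Statist., vol. 25, pp. 38–76, 1997.

[5] R. Rudzkis, L. Saulis and V. Statulevičius, A general lemma on probabilities of large deviations. Lith. Math. J., vol. 18, pp. 226–238, 1978.

[6] H. Döring, S. Jansen and K. Schubert, The method of cumulants for the normal approximation. arXiv:2102.01459, 2021.

[7] V. Féray, Weighted dependency graphs. arXiv:1605.03836, 2016.

[8] R. Bentkus and R. Rudzkis, On exponential estimates of the distribution of random variables. Litovsk. Mat. Sb., vol. 20, pp. 15–30, 1980.

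[9] P. Eichelsbacher and L. Knichel, Moment estimates of Rosenthal type via cumulants. arXiv:1901.04865, 2019.

[10] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard, Density estimation by wavelet thresholding. Ann. Statist., vol. 24, pp. 508–539, 1996.

[11] B. Delyon and A. Juditsky, On minimax wavelet estimators. Appl. Comput. Harmon. Anal., vol. 3, pp. 215–228, 1996.

[12] D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage. Biometrika, vol. 81, pp. 425–455, 1994.

[13] D. R. Brillinger, Time Series: Data Analysis and Theory, expanded edition. Holden-Day, 1981.
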